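\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{as}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tB}{\mathsf{B}}
\newcommand{\tS}{\mathsf{S}}
\newcommand{\tBS}{\mathsf{BS}}
\newcommand{\N}{\mathsf{N}}

\title{A Short Proof of the Central Limit Theorem for\\ Double Randomization in Two-Sided Marketplaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference in multiple randomization designs (MRDs) rests on the approximate normality of the average of a random submatrix. Sudijono, Lei, Masoero, Vijaykumar, Imbens and McQueen bounded the Wasserstein error of this approximation by combining a finite population central limit theorem with concentration inequalities. We give a short proof whose only outside ingredient is the textbook bound on solutions of Stein's equation. Everything else comes from swapping one treated unit with one control. The resulting inequality is stronger: it has an explicit constant, holds for all market sizes and treatment fractions, and has neither the logarithm nor the square root of the original. The same estimates give short proofs of their theorems on variance estimation and regression-adjusted inference.
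\end{abstract}

\section{Introduction}

An experiment in a two-sided marketplace can measure spillovers by randomizing buyers and sellers separately \cite{BBI,JLLW}. In such a \textit{multiple randomization design} (MRD), each estimator is built from averages over random submatrices, whose entries are strongly dependent. Sudijono et al.\ \cite{SLM} develop regression adjustments for these estimators. The main theorem behind their inference is a quantitative central limit theorem (CLT) for a doubly randomized average \cite[Theorem 3.3]{SLM}. This paper proves that theorem, in a sharper form, by an elementary argument. The whole proof is Appendix~\ref{app:clt}. The other appendix derives the remaining theorems of \cite[Section 3]{SLM}.

\subsection{Background}

There are $I$ buyers and $J$ sellers. The assignments $W\in\{0,1\}^I$ and $U\in\{0,1\}^J$ are independent, and uniform subject to having $I_T$ and $J_T$ ones, where $0<I_T<I$ and $0<J_T<J$. Put $I_C=I-I_T$ and $J_C=J-J_T$. The pair $(i,j)$ falls in the block $\gamma=\mathrm{tr},\mathrm{ib},\mathrm{is},\mathrm{cc}$ according as $(W_i,U_j)=(1,1),(1,0),(0,1),(0,0)$. Block $\gamma$ has $I_\gamma$ rows and $J_\gamma$ columns, and on it we observe a fixed matrix $y(\gamma)$ of potential outcomes.

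\paragraph{Estimands.} For a matrix $y$, let $\bar y$ be its grand mean and $\hat\mu_\gamma(y)$ its mean over block $\gamma$. Given fixed coefficients $c_\gamma$, the effect $\tau_c=\sum_\gamma c_\gamma\bar y(\gamma)$ is estimated by $\hat\tau_c=\sum_\gamma c_\gamma\hat\mu_\gamma(y(\gamma))$.

\subsection{Motivation: a single block average}

Write $y_{ij}=\bar y+y^\tB_i+y^\tS_j+y^\tBS_{ij}$, where $y^\tB_i$ and $y^\tS_j$ are the row and column means minus $\bar y$. The vectors $y^\tB,y^\tS$ and all rows and columns of $y^\tBS$ sum to zero. Averaging over a block gives the decomposition of \cite{MVR}:
\begin{equation}\label{eq:decomp}
\hat\mu_\gamma(y)-\bar y=\lambda^\tB_\gamma\,W^\top y^\tB+\lambda^\tS_\gamma\,U^\top y^\tS+\lambda^\tBS_\gamma\,W^\top y^\tBS U .
\end{equation}
Here $\lambda^\tB_\gamma$ is $1/I_T$ if the buyers of the block are treated and $-1/I_C$ otherwise, $\lambda^\tS_\gamma$ is the analogue for sellers, and $\lambda^\tBS_\gamma=\lambda^\tB_\gamma\lambda^\tS_\gamma$. Every estimation error therefore has the form
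\begin{equation}\label{eq:T}
T=a^\top W+b^\top U+W^\top RU,
\end{equation}
where $a$, $b$ and all rows and columns of $R$ sum to zero. We call such a triple $(a,b,R)$ \textit{centered}.

Given the sellers, $T$ is a sample sum from the random population $z=a+RU$. The proof in \cite{SLM} needs $\E\max_i|z_i|$ and the fluctuations of $\|z\|$, and obtains both from exponential tail bounds. If Stein's equation is instead solved at the \textit{unconditional} variance of $z^\top W$, all that is needed about $z$ is the mean and variance of $z_i^2$ and of $\|z\|^2$. These are convex functions of $U$, and one elementary inequality bounds all their variances.

\subsection{Contributions}

\begin{enumerate}
\item \textit{A Short Proof.} We prove the CLT without using an earlier limit theorem, a tail bound, or a coupling with independent assignments.
\item \textit{A Sharper Bound.} The Wasserstein distance from $T$ to the matching normal law is at most $16(\|a\|_\infty+\|b\|_\infty+\|R\|_\op)$. After standardizing, this reaches the optimal order $I^{-1/2}$, while the original bound is never of smaller order than $I^{-1/4}$.
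\item \textit{Consequences for Inference.} The same three norms bound the error of the estimated standard deviation. This yields the coverage theorem of \cite{SLM} without its lower bound on the variance of each block.
\end{enumerate}

\subsection{Related Work}

\paragraph{Limit Theorems for MRDs.} Masoero et al.\ \cite{MVR} prove a CLT for bounded outcomes under a lower bound on the variance. Sudijono et al.\ \cite{SLM} remove both restrictions, using Goldstein's theorem for simple random sampling \cite{Gol} and concentration results from \cite{LD}. We keep their idea of treating one side of the market at a time, and Table~\ref{tab} shows what changes. More recently, Tian, Liu, Shi and Ding \cite[Theorem 7]{TLSD} obtained a multivariate CLT that retains the bilinear term. They transfer the problem in $L^2$ to Bernoulli assignments and then apply a limit theorem for linear and bilinear forms in independent variables. The three norms above already appear in their argument. Their theorem asserts weak convergence, so it does not give the quantitative bound of \cite{SLM}.

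\paragraph{Stein's Method and Poincar\'e Inequalities.} Our tools are classical. The use of swaps is Stein's method of exchangeable pairs \cite{Ste}, and bounding its error by a Poincar\'e inequality is in the spirit of \cite{Cha}. Lemma~\ref{lem:poincare} is also known, and we include its proof to keep the argument complete. The spectral gap behind it is due to Diaconis and Shahshahani \cite{DS}. We find the gap by the usual coupling argument \cite{Oll}, which is carried out for this graph in \cite[Section 4.3]{CKK}. For the passage to convex functions, see \cite{Bob,SS}.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs of the Wasserstein bound.}\label{tab}
\smallskip
\begin{tabularx}{\textwidth}{lXl}
\toprule
\textbf{Step} & \textbf{Sudijono et al.} & \textbf{This paper}\\
\midrule
Normality on one side & Goldstein's finite population CLT & Summation by parts\\
Size of the $z_i$ & Sub-Gaussian tails, maximal inequality & Lemma~\ref{lem:poincare}\\
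Fluctuation of $\|z\|$ & Vector concentration, moments of squared sub-Gaussian variables & Lemma~\ref{lem:poincare}\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Further Setup \& Notation}

The distance $d_W(X,Y)$ is the supremum of $|\E h(X)-\E h(Y)|$ over $1$-Lipschitz $h$. We write $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Asymptotic statements refer to the regime of \cite{SLM}, in which $I,J\to\infty$ and
\begin{equation}\label{eq:regime}
\lim I_T/I\in(0,1),\qquad \lim J_T/J\in(0,1),\qquad \lim I/J\in(0,\infty).
\end{equation}
Constants hidden by $\lesssim$ depend only on bounds for these ratios.

\paragraph{Variance formulas.} For $i\ne k$, let $v_\tB=\mathbb P(W_i=1,W_k=0)=\frac{I_TI_C}{I(I-1)}\le\frac12$, and define $v_\tS$ likewise. Since $\operatorname{Cov}(W_i,W_k)=v_\tB(\mathbf 1\{i=k\}-1/I)$,
\begin{equation}\label{eq:lin}
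\Var(x^\top W)\le v_\tB\|x\|^2,\quad\text{with equality when }\textstyle\sum_ix_i=0 .
\end{equation}
Conditioning on $U$ shows that $T$ in \eqref{eq:T} has mean zero and variance
\begin{equation}\label{eq:var}
\sigma^2=v_\tB\|a\|^2+v_\tS\|b\|^2+v_\tB v_\tS\|R\|_F^2 .
\end{equation}

\section{Asymptotic Theory}

The main result holds in finite samples and does not require \eqref{eq:regime}. It is proved in Appendix~\ref{app:clt}.

\begin{theorem}\label{thm:main}
Let $(a,b,R)$ be centered, let $T$ be as in \eqref{eq:T}, and let $\sigma^2=\Var(T)$. Then
\[
d_W\big(T,\N(0,\sigma^2)\big)\le16\big(\|a\|_\infty+\|b\|_\infty+\|R\|_\op\big).
\]
\end{theorem}

For the block average \eqref{eq:decomp}, the sum of the three norms is
\[
M_\gamma(y):=\frac{\|y^\tB\|_\infty}{I_\gamma}+\frac{\|y^\tS\|_\infty}{J_\gamma}+\frac{\|y^\tBS\|_\op}{I_\gamma J_\gamma}.
\]

\begin{corollary}[Theorem 3.3 of \cite{SLM}]\label{cor:source}
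Assume \eqref{eq:regime}. Let $\sigma^2=\Var(\hat\mu_{\mathrm{tr}}(y))>0$ and $D=(y_{ij}-\bar y)_{ij}$. Then
\begin{align*}
d_W\Big(\frac{\hat\mu_{\mathrm{tr}}(y)-\bar y}{\sigma},\N(0,1)\Big)\lesssim{}&\frac{\|y^\tB\|_\infty}{I\sigma}+\frac{\|y^\tS\|_\infty}{J\sigma}+\Big(\frac{\|D\|_\op}{I^2\sigma}\Big)^{1/2}\\
&+\frac1{\sqrt I}+\frac{\sqrt{\log I}}{I^{3/2}}\,\frac{\max_{i,j}|y_{ij}-\bar y-y^\tB_i|}{\sigma}.
\end{align*}
Moreover, the second line can be deleted.
\end{corollary}

\begin{proof}
The left side is at most $16M_{\mathrm{tr}}(y)/\sigma$. The matrix $y^\tBS$ is $D$ multiplied on each side by an orthogonal projection, so $\|y^\tBS\|_\op\le\|D\|_\op$. This gives the first line with $x=\|D\|_\op/(I^2\sigma)$ in place of $\sqrt x$. If $x\le1$, then $x\le\sqrt x$. If $x>1$, use the fact that two standardized variables are at distance at most $2$.
\end{proof}

\begin{remark}[Rates]
We have $\|y^\tB\|\le\|D\|_\op/\sqrt J$, $\|y^\tS\|\le\|D\|_\op/\sqrt I$ and $\|y^\tBS\|_F\le\sqrt I\|D\|_\op$. Hence $\sigma\lesssim I^{-3/2}\|D\|_\op$ by \eqref{eq:var}, and the square root in Corollary~\ref{cor:source} is always $\gtrsim I^{-1/4}$. For bounded outcomes with $\sigma^2\gtrsim1/I$, Theorem~\ref{thm:main} gives $O(I^{-1/2})$. This order is attained when $y_{ij}=\mathbf 1\{i\le I/2\}$. The standardized average then lies on a lattice with spacing of order $I^{-1/2}$, and the distance to that lattice is a $1$-Lipschitz test function.
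\end{remark}

Centered triples form a vector space, so \eqref{eq:decomp} and Theorem~\ref{thm:main} also give
\begin{equation}\label{eq:contrast}
d_W\big(\hat\tau_c-\tau_c,\N(0,\Var\hat\tau_c)\big)\le16\sum_\gamma|c_\gamma|M_\gamma(y(\gamma)).
\end{equation}
Thus $\hat\tau_c$ is asymptotically normal whenever
\begin{equation}\label{eq:small}
\max_\gamma M_\gamma(y(\gamma))=o\big(\Var(\hat\tau_c)^{1/2}\big).
\end{equation}
The hypotheses of Corollary 3.1 and Theorem 3.4 of \cite{SLM} each imply \eqref{eq:small}.

\subsection{Conservative Variance Estimation}

Proofs for the rest of this section are in Appendix~\ref{app:inference}. For matrices $x,y$ and $\theta=\tB,\tS,\tBS$, let $\nu^\theta(x,y)$ be the inner product of $x^\theta$ and $y^\theta$, divided by $I-1$, $J-1$, $(I-1)(J-1)$ respectively. Let $\hat\nu^\theta_\gamma(x,y)$ be the same quantity computed from the submatrices on block $\gamma$, with divisors $I_\gamma$, $J_\gamma$, $I_\gamma J_\gamma$. We write one argument when $x=y$. The variance $\sigma^2_\gamma(y)$ of $\hat\mu_\gamma(y)$ has the unbiased estimator of \cite{MVR},\footnote{The longer expression in \cite{SLM} reduces to this one when $\alpha^\tB_\gamma=(I-I_\gamma)/((I-1)I_\gamma)$, and likewise for $\alpha^\tS_\gamma$. The weights printed there are about half as large. We read this as a misprint, since the proofs there use unbiasedness.}
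\[
\hat\Sigma_\gamma(y)=\kappa^\tB_\gamma\hat\nu^\tB_\gamma(y)+\kappa^\tS_\gamma\hat\nu^\tS_\gamma(y)-\kappa^\tB_\gamma\kappa^\tS_\gamma\hat\nu^\tBS_\gamma(y),\qquad
\kappa^\tB_\gamma=\frac{I-I_\gamma}{I(I_\gamma-1)},\quad\kappa^\tS_\gamma=\frac{J-J_\gamma}{J(J_\gamma-1)}.
\]
Put $\hat\sigma_\gamma=\max(\hat\Sigma_\gamma,0)^{1/2}$. By Minkowski's inequality, $V_c=(\sum_\gamma|c_\gamma|\sigma_\gamma(y(\gamma)))^2$ is at least $\Var(\hat\tau_c)$. Its estimator $\hat V_c$ uses $\hat\sigma_\gamma$ in place of $\sigma_\gamma$.

\begin{theorem}[Consistent Variance Estimation]\label{thm:variance}
For every matrix $y$, we have $\E|\hat\sigma_\gamma(y)-\sigma_\gamma(y)|\lesssim M_\gamma(y)$. In particular, $\hat V_c/V_c\to1$ in probability under \eqref{eq:small}.
\end{theorem}

\subsection{Inference for Optimal Regression Adjustments}

Let $X^{1},\dots,X^{d}$ be covariate matrices, with $d$ fixed, and write $X\beta=\sum_k\beta_kX^k$. Suppose that $\sum_\gamma c_\gamma=0$. Let $\hat\tau_c(\beta)$ and $\hat V_c(\beta)$ be computed from the outcomes $y(\gamma)-X\beta$. Then $\hat\tau_c(\beta)$ has mean $\tau_c$. By \eqref{eq:decomp} and \eqref{eq:var}, its variance is $\beta^\top\tilde Z\beta-2\tilde u^\top\beta+\Var(\hat\tau_c)$, where
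\[
\tilde Z_{kl}=\sum_{\gamma,\theta}\omega^\theta_\gamma\nu^\theta(X^k,X^l),\qquad
\tilde u_k=\sum_{\gamma,\theta}\omega^\theta_\gamma\nu^\theta(X^k,y(\gamma)),\qquad
\omega^\theta_\gamma=m^\theta c_\gamma\lambda^\theta_\gamma\sum_{\gamma'}c_{\gamma'}\lambda^\theta_{\gamma'},
\]
with $m^\tB=I_TI_C/I$, $m^\tS=J_TJ_C/J$ and $m^\tBS=m^\tB m^\tS$. Replacing $\nu^\theta$ by $\hat\nu^\theta_\gamma$ defines $\hat Z$ and $\hat u$. The oracle and plug-in adjustments of \cite{SLM} are $\tilde\beta=\tilde Z^{-1}\tilde u$ and $\hat\beta=\hat Z^{-1}\hat u$. Set $e(\gamma)=y(\gamma)-X\tilde\beta$ and $\sigma_c^2=\Var(\hat\tau_c(\tilde\beta))$.

\begin{as}[Bounded Variances]\label{as1}
All $\nu^\theta(y(\gamma))$ and $\nu^\theta(X^k)$ are $O(1)$.
\end{as}
\begin{as}[Small Residuals]\label{as2}
$M_\gamma(e(\gamma))=o(\sigma_c)$ for every $\gamma$.
\end{as}
\begin{as}[Covariate Means]\label{as3}
All $\|(X^k)^\tB\|_\infty$ and $\|(X^k)^\tS\|_\infty$ are $O(1)$.
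\end{as}
\begin{as}[Nondegeneracy]\label{as4}
$I\sigma_c\to\infty$ and $(I\tilde Z)^{-1}=O(1)$.
\end{as}

Each of these follows from the assumption with the same number in \cite{SLM}. For the last, note that each $\theta$ contributes a positive semidefinite matrix to $\tilde Z$. The next result therefore contains Theorems 3.1 and 3.2 of that paper, and shows that its fifth assumption can be dropped.

\begin{theorem}[Valid Inference]\label{thm:inference}
Under Assumption~\ref{as2}, $(\hat\tau_c(\tilde\beta)-\tau_c)/\sigma_c\Rightarrow\N(0,1)$. Under Assumptions~\ref{as1}--\ref{as4}, we also have $\hat\beta-\tilde\beta=O_p(I^{-1/2})$ and $(\hat\tau_c(\hat\beta)-\tau_c)/\sigma_c\Rightarrow\N(0,1)$, and
\[
\liminf\mathbb P\Big(|\hat\tau_c(\hat\beta)-\tau_c|\le\Phi^{-1}(1-\alpha/2)\,\hat V_c(\hat\beta)^{1/2}\Big)\ge1-\alpha ,
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}

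\section{Discussion}

One quantity, $M_\gamma$, controls both the normal approximation of a block average and the accuracy of its standard error. Its operator norm term cannot be omitted: as observed in \cite{SLM}, a centered matrix of rank one can produce a product of two independent normals in the limit. Our argument says nothing about inference in that regime. It also leaves open whether Theorem~\ref{thm:main}, after standardizing, holds in Kolmogorov distance.

\appendix

\section{Proof of the Central Limit Theorem}\label{app:clt}

Let $G,G'$ be standard normals, independent of each other and of $(W,U)$. We quote one result, which is \cite[Lemma 2.4]{CGS} after rescaling.

\begin{lemma}[Stein's Equation]\label{lem:stein}
If $h$ is $1$-Lipschitz and $s>0$, then $s^2f'(x)-xf(x)=h(x)-\E h(sG)$ has a solution $f$ such that $|f'|\le1/s$ and $f'$ is $(2/s^2)$-Lipschitz.
\end{lemma}

Call two buyer assignments \textit{neighbors}, $w'\sim w$, if they differ by swapping a treated buyer with a control. Define $LF(w)=\frac1I\sum_{w'\sim w}(F(w)-F(w'))$. Because $\sim$ is symmetric and $W$ is uniform, we can sum by parts:
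\begin{equation}\label{eq:parts}
\E[H(W)\,LF(W)]=\frac1{2I}\,\E\sum_{w\sim W}\big(F(W)-F(w)\big)\big(H(W)-H(w)\big).
\end{equation}
If $F(w)=z^\top w$ with $\sum_iz_i=0$, then
\begin{equation}\label{eq:eigen}
LF(w)=\frac1I\sum_{i,k}w_i(1-w_k)(z_i-z_k)=\frac{I_CF(w)+I_TF(w)}{I}=F(w).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $z=a+RU$ and $S=z^\top W$, so that $T=b^\top U+S$. The vector $z$ sums to zero and is independent of $W$. Write
\[
p=I_T/I,\quad v=v_\tB,\quad\rho=\|R\|_\op,\quad K^2=\|a\|_\infty^2+5\rho^2,\quad s^2=\E S^2=v\,\E\|z\|^2 .
\]
It is enough to prove that
\begin{equation}\label{eq:oneside}
d_W(T,\;b^\top U+sG)\le7K .
\end{equation}
Indeed, exchanging the two sides and applying \eqref{eq:oneside} to the triple $(b,0,0)$ gives $d_W(b^\top U,tG')\le7\|b\|_\infty$, where $t^2=\Var(b^\top U)=\sigma^2-s^2$. Adding the independent variable $sG$ does not increase this distance. So $T$ is within $7K+7\|b\|_\infty$ of $\N(0,\sigma^2)$, and the theorem follows since $7\sqrt5<16$. If $s=0$ then $S=0$ and \eqref{eq:oneside} is trivial, so assume $s>0$.

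\medskip\noindent\textit{Step 1: moments.}
Each row $R_{i\bullet}$ has norm at most $\rho$, so $\E z_i^2\le a_i^2+\rho^2$ by \eqref{eq:lin}. As functions of $U$, both $\|z\|^2$ and $z_i^2$ are convex, with gradients $2R^\top z$ and $2z_iR_{i\bullet}$. Lemma~\ref{lem:poincare} below gives
\[
\Var(\|z\|^2)\le4\rho^2\,\E\|z\|^2,\qquad\Var(z_i^2)\le4\rho^2\,\E z_i^2 .
\]
Hence $\E z_i^4\le K^2\E z_i^2$, and $\E|z_i|^3\le K\E z_i^2$ by Cauchy--Schwarz. We obtain
\begin{equation}\label{eq:three}
\begin{aligned}
v\,\E\big|\|z\|^2-\E\|z\|^2\big|&\le2\sqrt v\,\rho s\le Ks,\\
\E\Big|\sum_i(W_i-p)z_i^2\Big|&\le\Big(v\sum_i\E z_i^4\Big)^{1/2}\le Ks,\\
\E|S^2-s^2|/I&\le2s^2/I\le Ks .
\end{aligned}
\end{equation}
The second line uses \eqref{eq:lin} given $U$. The third uses $s^2\le vIK^2\le I^2K^2/4$.

\medskip\noindent\textit{Step 2: Stein's equation.}
Let $h$ be $1$-Lipschitz. For each value of $U$, let $f$ be the solution in Lemma~\ref{lem:stein} for the function $h(b^\top U+\cdot)$. Then
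\[
\E h(T)-\E h(b^\top U+sG)=\E[s^2f'(S)-Sf(S)].
\]
Applying \eqref{eq:parts} and \eqref{eq:eigen} given $U$, and then Taylor's theorem,
\[
\E[Sf(S)]=\frac1{2I}\,\E\sum_{i,k}W_i(1-W_k)(z_i-z_k)\big(f(S)-f(S-z_i+z_k)\big)=\E[Qf'(S)]+\varepsilon,
\]
where $Q=\frac1{2I}\sum_{i,k}W_i(1-W_k)(z_i-z_k)^2$ and
\[
|\varepsilon|\le\frac v{2Is^2}\sum_{i,k}\E|z_i-z_k|^3\le\frac{4v}{s^2}\sum_i\E|z_i|^3\le4K .
\]
Expanding the square and using $\sum_k(1-W_k)z_k=-S$ gives
\[
Q=p(1-p)\|z\|^2+\big(\tfrac12-p\big)\sum_i(W_i-p)z_i^2+S^2/I .
\]
Since $p(1-p)=v(1-1/I)$, we have $\E Q=s^2$, and \eqref{eq:three} gives $\E|Q-s^2|\le3Ks$. Therefore
\[
\big|\E[s^2f'(S)-Sf(S)]\big|\le\E|Q-s^2|/s+|\varepsilon|\le7K.\qedhere
\]
\end{proof}

\begin{lemma}[Convex Poincar\'e Inequality]\label{lem:poincare}
If $F:\mathbb R^I\to\mathbb R$ is convex and differentiable, then $\Var F(W)\le\E\|\nabla F(W)\|^2$. The same holds for $U$.
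\end{lemma}

\begin{proof}
Let $\phi$ be a nonconstant eigenfunction of $L$, with eigenvalue $\lambda$. Choose neighbors $x\sim x'$ maximizing $\delta=\phi(x)-\phi(x')$. Any two assignments are joined by swaps, so $\delta>0$. Let $\pi$ transpose the two coordinates in which $x$ and $x'$ differ. It maps the neighbors of $x$ bijectively onto those of $x'$, so
\[
I\lambda\delta=I\big(L\phi(x)-L\phi(x')\big)=\sum_{w\sim x}\big[\delta-\big(\phi(w)-\phi(\pi w)\big)\big].
\]
Every summand is nonnegative, because $\pi w=w$ or $\pi w\sim w$. The neighbor $x'$ contributes $2\delta$. The $(I_T-1)+(I_C-1)$ neighbors fixed by $\pi$ contribute $\delta$ each. Hence $\lambda\ge1$.

By \eqref{eq:parts}, $L$ is self-adjoint, and it vanishes on constants. Expanding in eigenfunctions and using \eqref{eq:parts} again,
\[
\Var F(W)\le\E[F(W)\,LF(W)]=\frac1I\,\E\sum_{w\sim W}\big(F(W)-F(w)\big)_+^2 .
\]
Let $g=\nabla F(W)$. If $w$ swaps the treated buyer $i$ with the control $k$, convexity gives $F(W)-F(w)\le g_i-g_k$. Finally, $\frac1I\sum_{i<k}(g_i-g_k)^2\le\|g\|^2$.
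\end{proof}

\section{Proofs for Variance Estimation and Inference}\label{app:inference}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
By relabeling treatment and control we may take $\gamma=\mathrm{tr}$, and we drop the subscript. Let $(a,b,R)$ be the triple given by \eqref{eq:decomp}, and keep the notation of Appendix~\ref{app:clt}. If $\sigma=0$, then $y$ is constant and there is nothing to prove.

Let $P_W=\operatorname{diag}(W)-WW^\top/I_T$ be the orthogonal projection that restricts a vector to the treated buyers and centers it. Let $k_\tB=I_T\kappa^\tB\le2$, and define $P_U,k_\tS$ likewise. The row means of the block equal $I_Tz_i$ up to a common shift, and similarly for columns, so
\begin{equation}\label{eq:sigmahat}
\hat\Sigma=k_\tB\|P_W(a+RU)\|^2+k_\tS\|P_U(b+R^\top W)\|^2-k_\tB k_\tS\|P_WRP_U\|_F^2 .
\end{equation}
If $x$ sums to zero, \eqref{eq:lin} gives $\E\|P_Wx\|^2=\frac{I_T-1}{I-1}\|x\|^2=v_\tB\|x\|^2/k_\tB$. With $r=v_\tB v_\tS\|R\|_F^2$, the three terms of \eqref{eq:sigmahat} thus have means $v_\tB\|a\|^2+r$, $v_\tS\|b\|^2+r$ and $-r$. This proves $\E\hat\Sigma=\sigma^2$, and also
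\begin{equation}\label{eq:means}
\E\hat\nu^\theta(y)\lesssim\nu^\theta(y)+\nu^\tBS(y)/I\qquad(\theta=\tB,\tS,\tBS).
\end{equation}

We claim that each term of \eqref{eq:sigmahat} has mean absolute deviation $\lesssim M\sigma$. For the first this follows from \eqref{eq:three}, because
\[
\|P_Wz\|^2=p\|z\|^2+\sum_i(W_i-p)z_i^2-S^2/I_T .
\]
The second is symmetric. For the third, let $A=\sum_{i,j}W_iU_jR_{ij}^2$. The difference $A-\|P_WRP_U\|_F^2$ is nonnegative, with mean
\[
\Big(\frac{I_TJ_T}{IJ}-\frac{(I_T-1)(J_T-1)}{(I-1)(J-1)}\Big)\|R\|_F^2\lesssim\frac{\|R\|_F^2}I\le\rho\|R\|_F .
\]
Conditioning on $U$ and using \eqref{eq:lin} twice,
\[
\Var A\le\sum_i\|R_{i\bullet}\|^4+\sum_j\|R_{\bullet j}\|^4\le2\rho^2\|R\|_F^2 .
\]
Since $\rho\|R\|_F\lesssim M\sigma$, the claim follows. Thus $\E|\hat\sigma-\sigma|\le\E|\hat\Sigma-\sigma^2|/\sigma\lesssim M$. Under \eqref{eq:small}, this gives $\hat V_c^{1/2}-V_c^{1/2}=o_p(\Var(\hat\tau_c)^{1/2})=o_p(V_c^{1/2})$.
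\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inference}]
The first claim is \eqref{eq:contrast} applied to the matrices $e(\gamma)$. For the others, call a sequence of matrices $y$ \textit{regular} if all three $\nu^\theta(y)$ are $O(1)$. In that case $\hat\nu^\theta_\gamma(y)=O_p(1)$ by \eqref{eq:means}, and $\hat\mu_\gamma(y)-\bar y=O_p(I^{-1/2})$ by \eqref{eq:var}.

\medskip\noindent\textit{The coefficient.}
Let $x=X^k$ and let $y$ be regular. The form $\hat\nu^\tB_\gamma$ is unaffected by grand means and column effects. By \eqref{eq:means}, $\hat\nu^\tB_\gamma(x^\tBS)$ and $\hat\nu^\tB_\gamma(y^\tBS)$ are $O_p(1/I)$. So, by Cauchy--Schwarz, $\hat\nu^\tB_\gamma(x,y)$ is within $O_p(I^{-1/2})$ of the sample covariance of $x^\tB_i$ and $y^\tB_i$ over the buyers of the block. By \eqref{eq:lin}, their sample means are $O_p(I^{-1/2})$. The sample mean of $x^\tB_iy^\tB_i$ has expectation $(1-1/I)\nu^\tB(x,y)$ and variance at most $\|x^\tB\|_\infty^2\|y^\tB\|^2/I_\gamma^2=O(1/I)$. The same applies to sellers, so
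\[
\hat\nu^\theta_\gamma(x,y)-\nu^\theta(x,y)=O_p(I^{-1/2})\qquad(\theta=\tB,\tS).
\]
For $\theta=\tBS$ the difference is $O_p(1)$ by Cauchy--Schwarz. Now $\omega^\tB_\gamma,\omega^\tS_\gamma=O(I^{-1})$ and $\omega^\tBS_\gamma=O(I^{-2})$. Hence $I(\hat Z-\tilde Z)$ and $I(\hat u-\tilde u)$ are $O_p(I^{-1/2})$, while $I\tilde u=O(1)$. By Assumption~\ref{as4}, $\tilde\beta=O(1)$, the matrix $\hat Z$ is invertible with probability tending to one, and
\[
\hat\beta-\tilde\beta=(I\hat Z)^{-1}\big[I(\hat u-\tilde u)-I(\hat Z-\tilde Z)\tilde\beta\big]=O_p(I^{-1/2}).
\]

\noindent\textit{The estimator.}
Because $\sum_\gamma c_\gamma=0$,
\[
\hat\tau_c(\tilde\beta)-\hat\tau_c(\hat\beta)=\sum_{k,\gamma}(\hat\beta_k-\tilde\beta_k)\,c_\gamma\big(\hat\mu_\gamma(X^k)-\bar X^k\big)=O_p(1/I)=o_p(\sigma_c).
\]
The plug-in therefore has the same normal limit as the oracle.

\medskip\noindent\textit{The standard error.}
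Both $N_1=(\kappa^\tB_\gamma\hat\nu^\tB_\gamma+\kappa^\tS_\gamma\hat\nu^\tS_\gamma)^{1/2}$ and $N_2=(\kappa^\tB_\gamma\kappa^\tS_\gamma\hat\nu^\tBS_\gamma)^{1/2}$ are seminorms on matrices, and $N_1-N_2\le\hat\sigma_\gamma\le N_1$. On the regular matrices $X^k$ and $e(\gamma)$, they are $O_p(I^{-1/2})$ and $O_p(I^{-1})$ respectively. Since $y(\gamma)-X\hat\beta=e(\gamma)-X(\hat\beta-\tilde\beta)$, the triangle inequality and then Theorem~\ref{thm:variance} give
\[
\hat\sigma_\gamma\big(y(\gamma)-X\hat\beta\big)=\hat\sigma_\gamma(e(\gamma))+O_p(1/I)=\sigma_\gamma(e(\gamma))+o_p(\sigma_c).
\]
As $\sum_\gamma|c_\gamma|\sigma_\gamma(e(\gamma))\ge\sigma_c$, we conclude that $\hat V_c(\hat\beta)^{1/2}\ge(1-o_p(1))\sigma_c$. Together with the normal limit, this proves the coverage claim.
\end{proof}

\end{document}
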